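# The Oracle Cost of Regression for Downstream Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Globus-Harris et al. showed that one multicalibrated regression function can be post-processed to solve many fairness-constrained learning problems, and described its training cost as comparable to that of a single such problem. We determine this cost. Suppose there are $k$ intersecting groups, $n$ labeled examples, and $2^d$ models that are accessed through an empirical risk minimization (ERM) oracle. At any fixed small accuracy, the number of ERM calls needed to train once for all downstream problems is
$$\Theta\Big(\frac{kd}{n}+\min\{\sqrt k,\,d\}\Big),$$
up to a factor of $\log d$. A single problem takes $O(d)$ labels and $O(\log k)$ calls. With that many labels, training once takes $\Theta(k)$ calls. For large model classes, more labels bring this down to $\Theta(\sqrt k)$ and no further. The lower bound applies to every post-processing, under either error parity or equalized odds. In contrast, if each problem constrains only false positive rates, only false negative rates, or only selection rates, the number of calls need not grow with $k$.

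## 1 Introduction

A fair learning problem specifies a class of models $\mathcal H$, a collection of groups $\mathcal G$, and limits on how much certain error statistics may vary across the groups. The goal is to match the most accurate model within those limits. The standard solution is a reduction to ordinary learning. For $k$ groups and fixed accuracy, the method of Agarwal et al. (2018) solves $O(\log k)$ weighted ERM problems over $\mathcal H$, and it starts over whenever the limits change.

Globus-Harris, Gupta, Jung, Kearns, Morgenstern and Roth (2022) proposed to train only once. They compute a regression function $\hat f$ and then solve each problem by thresholding $\hat f(x)$ according to the groups that contain $x$. Their theorem asks that $\hat f$ be multicalibrated with respect to several classes, including the products $\mathcal G\times\mathcal H=\{g\cdot h\}$. They describe the samples and computation needed for $\hat f$ as comparable to those needed for one fair learning problem.

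This comparison treats learning over $\mathcal G\times\mathcal H$ as no more expensive than learning over $\mathcal H$. With the oracle that suffices for one problem, the direct way to search the products is to train a model for every group. We ask whether that factor of $k$ can be avoided, by any regression function and any post-processing.

### 1.1 Our Results in Context

Write $|\mathcal H|\le 2^d$ and fix the accuracy. One fair learning problem then needs $O(d)$ labels.

**A Lower Bound for Every Post-Processing.** A learner with $m$ times that many labels needs $\Omega(k/m)$ ERM calls to train once. Even with unlimited labels it needs $\Omega(\min\{\sqrt k,d/\log d\})$ calls (Theorem 1). The oracle is exact, computation and unlabeled data are free, and the post-processor may know the distribution. In particular, with an oracle for $\mathcal H$ alone, labels and calls cannot both be polynomial in the VC dimensions of $\mathcal G$ and $\mathcal H$.

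**Fewer Calls than Groups.** We match the lower bound with a multicalibration algorithm that uses $O(md)$ labels and $O(k/m+\min\{m,d\})$ calls (Theorem 2). It audits $m$ groups in one call by taking a random linear combination of them. The oracle may overlook a violation in the pool, but typically only by returning another model that reduces squared error, and this cannot happen often. To our knowledge, earlier reductions either make $\Omega(k)$ calls or assume an oracle for the product class.

**When the Product Class Is Needed.** Our lower bound uses error parity, one of the four notions treated by Globus-Harris et al., or equalized odds, which imposes two of the others together. For each of the other three notions taken alone, we show that multicalibration on $\mathcal G\times\mathcal H$ can be replaced by multicalibration on $\mathcal H$ (Theorem 3).

For $d\ge\sqrt k\log k$, our bounds are tight up to constant factors:

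| Goal | Labels | ERM calls |
|---|---|---|
| One problem (Agarwal et al., 2018) | $O(d)$ | $O(\log k)$ |
| All problems | $\Theta(d)$ | $\Theta(k)$ |
| All problems | $\Theta(md)$, $m\le\sqrt k$ | $\Theta(k/m)$ |
| All problems | unlimited | $\Theta(\sqrt k)$ |
| All problems that each constrain just one of the false positive, false negative and selection rates | $O(d)$ | $O(1)$ |

Postponing the choice of constraints can therefore be exponentially more expensive than knowing them. The price depends on which fairness notions must remain available, and only part of it can be paid in data.

### 1.2 Additional Related Work

Post-processing for fairness goes back to Hardt et al. (2016), multicalibration to Hébert-Johnson et al. (2018), and its use for many downstream losses to Gopalan et al. (2022). Hu et al. (2023) construct omnipredictors for constrained problems on disjoint groups. They also show by example that ordinary multicalibration cannot replace their group-wise conditions. That example concerns a particular sufficient condition, whereas we bound the cost of every black-box algorithm.

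Products of groups and models also arise in multi-group learning. Acharya et al. (2024) use an oracle for $\mathcal H$ and enumerate the groups, while Deng et al. (2024) assume an oracle for pairs $(g,h)$. Recent work studies the sample complexity of multicalibration (Collina et al., 2026), and of multicalibration and multi-group learning with an ERM oracle (Okoroafor, 2026a,b). Our concern is how the number of calls depends on the number of groups. Hazan and Koren (2016) prove a square-root law for optimization oracles in a different problem, online learning with $N$ experts.

We borrow several tools. Maximizing a norm by linear optimization in random directions appears in Brieden et al. (2001). Lemma 2 is a version for biased bits of the tail estimate of Montgomery-Smith (1990). Lemma 3 uses the sample compression argument of Littlestone and Warmuth (1986). Lemma 5 is the usual multicalibration loop, and Lemma 6 combines minimax duality with Maurey's sampling argument (Pisier, 1981).

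### 1.3 Limitations

The lower bound concerns reductions that treat $\mathcal H$ as a black box, and specific classes may allow cheaper methods. Our bounds do not match in their dependence on the accuracy $\epsilon$, and they can differ by a factor of $\log d$ when $d<\sqrt k\log k$. The algorithm assumes an exact oracle. Its remaining computation includes a factor $k^{\mathrm{poly}(1/\epsilon)}$, so it is polynomial only for fixed $\epsilon$. We have not evaluated it experimentally.

## 2 Preliminaries

An *instance* consists of a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, a class $\mathcal H$ of at most $2^d$ models $h:\mathcal X\to\{0,1\}$, and a collection $\mathcal G$ of group indicators. The collection contains the whole population $I$ and at most $k$ other groups. We write $x_{\mathcal G}=(g(x))_{g\in\mathcal G}$.

Throughout, $k\ge2$ and $d\ge C_0\log k$, where $C_0$ is a large absolute constant and $\log$ has base 2. A randomized classifier is identified with its probability $u(x)$ of predicting 1, and $\Delta\mathcal H$ is the set of mixtures of models.

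**Definition 1 (Disparities and tasks).** The disparity of $u$ on group $g$ under notion $\nu$ is
$$\Phi_{\nu,g}(u)=\mathbb E\big[(g(x)-\beta^\nu_g)\,\ell_\nu(u(x),y)\big],$$
where:

| $\nu$ | $\ell_\nu(u,y)$ | $\beta_g^\nu$ |
|---|---|---|
| false positive (FP) | $u(1-y)$ | $\Pr[g=1\mid y=0]$ |
| false negative (FN) | $(1-u)y$ | $\Pr[g=1\mid y=1]$ |
| error (E) | $u(1-y)+(1-u)y$ | $\Pr[g=1]$ |
| statistical parity (SP) | $u$ | $\Pr[g=1]$ |

A *task* is a set of constraints $|\Phi_{\nu,g}|\le\gamma_{\nu,g}$ that some member of $\Delta\mathcal H$ satisfies. Let OPT be the least error of such a member. A classifier *$\epsilon$-solves* the task if its error is at most $\mathrm{OPT}+\epsilon$ and it violates each constraint by at most $\epsilon$.

These are the weighted constraints of Globus-Harris et al. For example, $|\Phi_{\mathrm{FP},g}|$ is their $w_g|\rho_g-\rho|$.

**Definition 2 (Multicalibration; Globus-Harris et al., 2022).** Let $R\subset[0,1]$ be finite. A function $\hat f:\mathcal X\to R$ is *jointly $\alpha$-multicalibrated* with respect to a class of functions $c:\mathcal X\times R\to\{0,1\}$ if every $c$ in the class satisfies
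$$\sum_{v\in R}\Big|\mathbb E\big[(y-v)\,c(x,v)\,\mathbf 1[\hat f(x)=v]\big]\Big|\le\alpha .$$
We omit "jointly" when the functions ignore $v$.

For any mixture $u$ of the classifiers $c(x,\hat f(x))$ and any $\chi:R\to[-1,1]$, this gives
$$\big|\mathbb E[(y-\hat f)\,u\,\chi(\hat f)]\big|\le\alpha. \tag{1}$$
A *rule* is a Boolean function of $(x_{\mathcal G},v)$. As a classifier it is evaluated at $v=\hat f(x)$.

**Definition 3 (Learners).** An *ERM oracle* takes points $x_j$ with real weights $q_j$ and returns some $h\in\arg\max_{h\in\mathcal H}\sum_jq_jh(x_j)$.

An *$(n,T)$-learner* is a randomized algorithm that receives $n$ labeled examples and any prespecified finite number of unlabeled ones, all drawn independently from $\mathcal D$. It makes at most $T$ adaptive oracle calls on these points. Apart from the given labels, it observes a point only through its group memberships and the values of the models returned so far. It outputs a function $\hat f$ of $x_{\mathcal G}$ and the returned models $h_1(x),\dots,h_T(x)$.

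**Definition 4 (Training once).** A learner *trains once to accuracy $\epsilon$* if, for every instance and every ERM oracle, with probability at least $2/3$ each task is $\epsilon$-solved by some function of $(\hat f(x),x_{\mathcal G})$.

*Remark.* Definition 4 asks only that a good post-processing exist, which strengthens the lower bound. Our upper bounds also find it, without labels or oracle calls.

## 3 The Cost of Training Once

We state the main results first and then develop the two arguments.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $0<\epsilon\le1/40$ and $n\ge1$, every $(n,T)$-learner that trains once to accuracy $\epsilon$ has*
$$T\ \ge\ c\left(\min\Big\{k,\frac{kd}{\epsilon^2n}\Big\}+\min\Big\{\sqrt k,\frac d{\log d}\Big\}\right).$$
*This holds even if the only tasks are error parity on a single group. It also holds if the only tasks are equalized odds (FP and FN together) on a single group.*

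**Theorem 2.** *For every integer $1\le m\le k$ and all $\epsilon,\delta\in(0,1/2)$, there is a learner with*
$$n=md\cdot\mathrm{poly}\big(\tfrac1\epsilon,\log\tfrac1\delta\big),\qquad T=\Big(\frac km+\min\{m,d\}\Big)\cdot\mathrm{poly}\big(\tfrac1\epsilon,\log\tfrac1\delta\big)$$
*for which the following holds with probability $1-\delta$. Its output $\hat f$ is $\epsilon$-multicalibrated with respect to $\mathcal G\times\mathcal H$. Moreover, every task is $\epsilon$-solved by a mixture of threshold rules computed from $\hat f$ and $\log k\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$ unlabeled examples.*

**Corollary 1.** *Fix $\epsilon\le1/40$. There is a constant $C_\epsilon$ such that, for all $n\ge C_\epsilon d$, the least number of calls needed to train once is*
$$\Omega\Big(\frac{kd}n+\min\Big\{\sqrt k,\frac d{\log d}\Big\}\Big)\quad\text{and}\quad O\Big(\frac{kd}n+\min\{\sqrt k,d\}\Big).$$

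*Proof.* The lower bound is Theorem 1. For the upper bound, let $m_0=\min\{k,\lfloor n/(C_\epsilon d)\rfloor\}$, so that $k/m_0=O(1+kd/n)$. Apply Theorem 2 with $m=m_0$ if $d<\sqrt k$, and with $m=\min\{m_0,\lceil\sqrt k\rceil\}$ otherwise. ∎

### 3.1 Hiding the Fair Model

We build a class that contains one useful model and many decoys. In this subsection and Appendix B.1, labels and models take values in $\{\pm1\}$.

**The instances.** Let $p=20\epsilon\le1/2$ and $J=2^{\lfloor d/2\rfloor}$. An instance has $K\le k$ groups, a secret index $i^*\in[K]$, and a family $\mathcal S$ of subsets of $[K]$. The class $\mathcal H$ consists of a model $h^*$ and $J$ *decoys of type $S$* for each $S\in\mathcal S$. To generate an example, draw $y$ uniformly and then proceed as follows.

- With probability $p$ the point is *easy*. It belongs to every group, and every model outputs $y$.
- Otherwise it is *hard*. Draw $\xi\in\{\pm1\}^K$ uniformly, and put the point in group $g_i$ when $\xi_i=-1$. Given $(\xi,y)$, the outputs of the models are independent. The model $h^*$ has mean $py\xi_{i^*}$, and a decoy of type $S$ has mean $py\bar\xi_S$. Here $\bar\xi_S$ is the average of $\xi_i$ over $i\in S$, and $\bar\xi_\emptyset=0$.

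The point $x$ records its memberships and all of these outputs. The oracle breaks ties in a fixed order, with $h^*$ last. We use two families of instances, each with an integer parameter $m$:

- **Noise decoys:** $K=k$, $\mathcal S=\{\emptyset\}$, and $m=\lceil144p^2n/d\rceil$.
- **Blended decoys:** $m=\lfloor\min\{\sqrt k,d/(8\log d)\}\rfloor$, $K=m^2$, and $\mathcal S$ is the family of all $m$-subsets of $[K]$.

In both cases $|\mathcal S|\le2^{d/4}$, so $|\mathcal H|\le2^d$.

Everyone outside $g_{i^*}$ is hard. A classifier that cannot predict their labels can achieve parity only by giving up its accuracy on the easy points.

**Lemma 1.** *The model $h^*$ has zero E, FP and FN disparity on $g_{i^*}$. Fix at most $T$ decoys, where $T<m/400$ in the blended case. Then no function of $x_{\mathcal G}$ and these decoys $\epsilon$-solves the task $\Phi_{\mathrm E,g_{i^*}}=0$, or the task $\Phi_{\mathrm{FP},g_{i^*}}=\Phi_{\mathrm{FN},g_{i^*}}=0$.*

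The learner must therefore get the oracle to return $h^*$. A call does so when the vector of outputs of $h^*$ lies in a halfspace that contains no decoy. Since the weights are arbitrary, we need an estimate that holds for every halfspace. For $a\in[-1,1]^N$, let $P_a$ be the product distribution on $\{\pm1\}^N$ with mean $a$.

**Lemma 2.** *Let $A=\{z\in\mathbb R^N:q\cdot z>b\}$, and let $D_A(a)$ be the Euclidean distance from $a$ to $A\cap[-1,1]^N$. If $\|a\|_\infty\le1/2$, then*
$$\exp\big(-14-\tfrac43D_A(a)^2\big)\ \le\ P_a(A)\ \le\ \exp\big(-\tfrac12D_A(a)^2\big).$$

**Lemma 3.** *In either family, if $i^*$ is uniform, then an $(n,T)$-learner receives $h^*$ with probability at most $0.02+Tm/K$.*

*Proof Sketch:* Suppose one call has a noticeable chance of returning $h^*$ under each of $m$ values of the secret. By Lemma 2, the $m$ corresponding mean vectors are all close to its halfspace. Since $D_A$ is convex, so is their average. That average is exactly the mean of a blended decoy, and when labels are scarce it is also close to the mean of a noise decoy. By Lemma 2 again, one of the many decoys would lie in the halfspace, a contradiction. So each call tests fewer than $m$ values of the secret.

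Full proofs of the three lemmas are in Appendix B.1.

*Proof of Theorem 1.* With noise decoys, Lemma 1 shows that the learner succeeds only if it receives $h^*$. Lemma 3 then gives $2/3\le0.02+Tm/k$, so
$$T\ge \frac{k}{2m}=\Omega\Big(\min\Big\{k,\frac{kd}{\epsilon^2n}\Big\}\Big).$$
With blended decoys, $T<m/400$ would give success probability at most $0.02+T/m<2/3$. Hence $T\ge m/400=\Omega(\min\{\sqrt k,d/\log d\})$. Averaging the two bounds proves the theorem. ∎

### 3.2 Auditing Many Groups with One Call

Blended decoys conceal $h^*$, but each leaks some information about the label, and about $m$ of them together become useful. Algorithm 1 shows that this happens in every instance.

Fix a residual $r(x,y)\in[-1,1]$ that the learner can evaluate. On a labeled sample, let $\langle\cdot,\cdot\rangle$ denote the empirical mean of a product, and let $\|\cdot\|$ be the associated norm. For a set $G$ of groups, $\Pi_G$ is the orthogonal projection onto their span. A standard Gaussian in that span has independent $N(0,1)$ coordinates in an orthonormal basis.

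> **Algorithm 1: Pooled Auditor**
>
> **Input:** a labeled sample, a residual $r$, groups $\mathcal G_0\subseteq\mathcal G$, and parameters $m,\alpha,\delta$.
>
> Set $\theta=\alpha^2/(40000\min\{m,d\})$ and $L=\lceil4\ln(3/\delta)\rceil$. Initialize a space of functions $V=\{0\}$ and $F=0$. Split $\mathcal G_0$ into $\lceil|\mathcal G_0|/m\rceil$ blocks of size at most $m$.
>
> For each block $G$, set the *credit* to $L$ and repeat until it is 0:
> 1. Draw a standard Gaussian $Z$ in the span of $G$.
> 2. Call the oracle to obtain $h\in\arg\max_{h\in\mathcal H}\langle Z\,(r-F),h\rangle$.
> 3. If $\|\Pi_G((r-F)h)\|^2\ge\theta$, record a *hit*: add the functions $gh$, $g\in G$, to $V$; let $F$ be a least squares fit to $r$ in $V$; and add 3 to the credit. Otherwise subtract 1 from the credit.
>
> **Output:** $\psi=\mathrm{sign}(F-t)$, where $t\in[-1,1]$ maximizes $\langle r,\psi\rangle$.

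**Lemma 4.** *Algorithm 1 makes at most $L\lceil|\mathcal G_0|/m\rceil+4/\theta$ calls. Suppose that $|\mathbb E[rgh]|>\alpha$ for some $g\in\mathcal G_0$ and $h\in\mathcal H$. Then $O(md/\alpha^6+\log(1/\delta)/\alpha^4)$ examples suffice to ensure $\mathbb E[r\psi]\ge\alpha^2/64$ with probability $1-\delta$.*

The auditor is improper: it need never find a violating pair $(g,h)$. Its output is nevertheless enough to drive multicalibration.

**Lemma 5.** *Let $\mathcal G_0\subseteq\mathcal G$, let $m\ge1$, and let $\mathcal B$ be a finite set of rules. There is a learner whose output is, with probability $1-\delta$, both $\alpha$-multicalibrated with respect to $\mathcal G_0\times\mathcal H$ and jointly $\alpha$-multicalibrated with respect to $\mathcal G\times\mathcal B$. Up to factors of $\mathrm{poly}(1/\alpha,\log(1/\delta))$, it uses $md+\log|\mathcal B|$ labels and $|\mathcal G_0|/m+\min\{m,d\}$ calls.*

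### 3.3 From the Regression Function to Fair Classifiers

We post-process with thresholds, as Globus-Harris et al. do. To keep the number of labels proportional to $md$ even when $k$ is much larger, we use thresholds that each involve few groups.

**Lemma 6.** *Let $\mu$ be a measure on $\mathcal X$ of mass at most 1. Let $\Psi$ be a finite set of functions $\mathcal X\to[-1,1]$ that is closed under negation. For every $h:\mathcal X\to[0,1]$ and integer $s\ge1$, some mixture $u$ of classifiers $\mathbf 1[\phi_1+\dots+\phi_s\ge0]$, with $\phi_j\in\Psi$, satisfies*
$$\Big|\int(u-h)\phi\,d\mu\Big|\le s^{-1/2}\quad\text{for all }\phi\in\Psi.$$

The *table* of a classifier lists the probabilities $\Pr[g(x)=1,\ \text{prediction}=a,\ y=b]$ for $g\in\mathcal G$ and $a,b\in\{0,1\}$.

**Lemma 7.**

*(a) If two tables, possibly under different distributions, agree entrywise to within $\eta$, then the corresponding errors and disparities agree to within $12\eta$.*

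*(b) Let $\mathcal B$ contain the constant rule 1, and let $\hat f$ be jointly $(\epsilon/108)$-multicalibrated with respect to $\mathcal G\times\mathcal B$. Given $O(\log(k|\mathcal B|/\delta)/\epsilon^2)$ unlabeled examples, with probability $1-\delta$ a linear program $\epsilon$-solves every task that some member of $\Delta\mathcal B$ $(\epsilon/3)$-solves.*

Lemmas 4–7 are proved in Appendix B.2.

*Proof of Theorem 2.* Set $\alpha=\epsilon/108$ and $s=\lceil\alpha^{-2}\rceil$. Let $\Psi$ consist of the functions $\pm g(x)v$ and $\pm g(x)(1-v)$ for $g\in\mathcal G$. Let $\mathcal B$ consist of the constant 1 and the rules $\mathbf 1[\phi_1+\dots+\phi_s\ge0]$ with $\phi_j\in\Psi$. Then $\log|\mathcal B|=O(s\log k)=O(sd)$. Obtain $\hat f$ from Lemma 5 with $\mathcal G_0=\mathcal G$ and failure probability $\delta/2$.

Fix a task with optimum $h\in\Delta\mathcal H$. Apply Lemma 6 to the marginal distribution of $x$, with $v=\hat f(x)$, to obtain $u\in\Delta\mathcal B$. Using (1) for $gu$ and for $gh$ gives
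$$|\mathbb E[(u-h)gy]|\le|\mathbb E[(u-h)g\hat f]|+2\alpha\le3\alpha,$$
and likewise with $1-y$ in place of $y$. The tables of $u$ and $h$ therefore agree to within $3\alpha$. By Lemma 7(a), $u$ $(\epsilon/3)$-solves the task. Lemma 7(b), with failure probability $\delta/2$, completes the proof. ∎

## A Tasks That Constrain a Single Rate

Call a task *single-rate* if its constraints are all FP, all FN, or all SP. It may involve any number of groups.

**Theorem 3.** *For each $\alpha\in(0,1)$ there is a set of rules $\mathcal B$, containing the constant 1 and with $\log|\mathcal B|=O(\alpha^{-2}\log k)$, for which the following holds. If $\hat f$ is $\alpha$-multicalibrated with respect to $\mathcal H$ and jointly $\alpha$-multicalibrated with respect to $\mathcal G\times\mathcal B$, then every single-rate task is $7\sqrt\alpha$-solved by a member of $\Delta\mathcal B$.*

*Consequently, $d\cdot\mathrm{poly}(1/\epsilon)$ labels and $\mathrm{poly}(1/\epsilon)$ calls suffice to train once for all single-rate tasks.*

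The loss has the same order $\sqrt\alpha$ as the excess error in the main theorem of Globus-Harris et al., with no assumption about $\mathcal G\times\mathcal H$. The idea is to express the objective under the same weighting of labels that the constraints use.

*Proof.* Let $\omega(v)$ be $1-v$, $v$ or $1$ for FP, FN or SP respectively. Let $Q=\{v:\omega(v)<\sqrt\alpha\}$. Define $\chi(v)=\sqrt\alpha\,(1-2v)/\omega(v)$ outside $Q$ and $\chi=0$ on $Q$, so that $|\chi|\le1$. Let $\Psi=\{\pm g(x):g\in\mathcal G\}\cup\{\pm\chi(v)\}$ and $s=\lceil\alpha^{-2}\rceil$.

Consider the rules that equal $\mathbf 1[v\ge1/2]$ on $Q$ and $\mathbf 1[\phi_1+\dots+\phi_s\ge0]$ outside $Q$, with $\phi_j\in\Psi$. Let $\mathcal B$ contain these rules for all three notions, together with the constant 1.

Let $h\in\Delta\mathcal H$ be optimal for the task. Apply Lemma 6 to the measure that weights $\mathcal D$ by $\omega(y)\mathbf 1[\hat f\notin Q]$. This gives $u\in\Delta\mathcal B$ with
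$$\big|\mathbb E\big[(u-h)\,\phi\,\omega(y)\,\mathbf 1[\hat f\notin Q]\big]\big|\le\alpha\quad\text{for all }\phi\in\Psi. \tag{2}$$
Note that $\omega(y)-\omega(\hat f)$ is $\pm(y-\hat f)$ or $0$.

*Constraints.* By (1), $\mathbb E[\omega(y)\mathbf 1[\hat f\in Q]]\le\sqrt\alpha+\alpha$. Together with (2), this gives $|\mathbb E[(u-h)g\,\omega(y)]|\le3\sqrt\alpha$ for every $g$, including $I$. The disparities of $u$ and $h$ differ by $|\mathbb E[(u-h)(g-\beta^\nu_g)\omega(y)]|\le6\sqrt\alpha$.

*Error.* Take $\phi=\chi(\hat f)$ in (2). Replacing $\omega(y)$ by $\omega(\hat f)$ costs at most $2\alpha$, by (1) for $u$ and for $h$. Dividing by $\sqrt\alpha$ gives
$$\mathbb E\big[(u-h)(1-2\hat f)\mathbf 1[\hat f\notin Q]\big]\le3\sqrt\alpha.$$
When $\hat f\in Q$, we have $(u-h)(1-2\hat f)\le0$ pointwise. Using (1) again,
$$\mathrm{err}(u)-\mathrm{err}(h)=\mathbb E[(u-h)(1-2y)]\le3\sqrt\alpha+4\alpha\le7\sqrt\alpha.$$

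For the last claim, take $\alpha=(\epsilon/21)^2$ and apply Lemma 5 with $\mathcal G_0=\{I\}$ and $m=1$. Lemma 7(b) finds the classifiers. ∎

## B Expanded Proofs

### B.1 Proofs from Section 3.1

**Proof of Lemma 1.** Write $g=g_{i^*}$, and let $O$ be the event $g=0$. This is the event that the point is hard and $\xi_{i^*}=1$. It is independent of $y$, and $\Pr[O]=(1-p)/2\ge1/4$.

For either value of $y$, we have $\mathbb E[yh^*\mid y]=p$ and $\mathbb E[yh^*\mid y,O]=p$. The same then holds on the complement of $O$. So $h^*$ has error $(1-p)/2$, and its three disparities vanish.

Next we bound what the decoys reveal. On a hard point, let $\lambda$ be the conditional mean of $y$ given $\xi$ and the outputs of the fixed decoys. Given $\xi$ and $y=\pm1$, those outputs have law $P_{\pm a}$, where $a_t=p\bar\xi_{S_t}$ and $S_t$ is the type of decoy $t$. Summing over output vectors,
$$\mathbb E[\lambda^2\mid\xi]=\frac12\sum\frac{(P_a-P_{-a})^2}{P_a+P_{-a}}\le\sum\big(\sqrt{P_a}-\sqrt{P_{-a}}\big)^2=2-2\prod_t\sqrt{1-a_t^2}\le2\sum_ta_t^2 .$$
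The mean of the right side is $0$ for noise decoys. For blended decoys it is at most $2p^2T/m<p^2/200$. The event $O$ is determined by $\xi$ and covers half of the hard points, so $\mathbb E[\lambda^2\mid O]<p^2/100$. By Cauchy–Schwarz, every $[-1,1]$-valued function $\bar u$ of $x_{\mathcal G}$ and these decoys satisfies
$$\mathbb E[\bar uy\mid O]<p/10=2\epsilon. \tag{3}$$

Suppose that $u$ $\epsilon$-solves either task, and set $\bar u=2u-1$. Since $g$ is independent of $y$, we have $\Phi_{\mathrm E,g}=\Phi_{\mathrm{FP},g}+\Phi_{\mathrm{FN},g}$. In both cases, then, $|\Phi_{\mathrm E,g}(u)|\le2\epsilon$. Also,
$$\Phi_{\mathrm E,g}(u)=\mathbb E\Big[(\Pr[O]-\mathbf 1_O)\frac{1-\bar uy}2\Big]=\frac{\Pr[O]}2\big(\mathbb E[\bar uy\mid O]-\mathbb E[\bar uy]\big).$$
By (3), $\mathbb E[\bar uy]<2\epsilon+16\epsilon=p-2\epsilon$. Hence $\mathrm{err}(u)>(1-p)/2+\epsilon\ge\mathrm{OPT}+\epsilon$, a contradiction. ∎

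*Remark.* The bound of Theorem 1 also holds for any learner that achieves $(\epsilon/3)$-multicalibration with respect to $\mathcal G$ and $\mathcal G\times\mathcal H$. To see this, let $\hat f$ depend only on $x_{\mathcal G}$ and the decoys of Lemma 1, and put $\bar u=2\hat f-1$. Conditional independence and (3) give
$$\mathbb E[(y-\bar u)h^*\mathbf 1_O]=p\Pr[O]\big(1-\mathbb E[\bar uy\mid O]\big)>4\epsilon.$$
On the other hand, $h^*\mathbf 1_O=2h-2gh-I+g$, where $h$ is the $\{0,1\}$-valued version of $h^*$. Since $y-\bar u$ is twice the residual of $\hat f$, multicalibration would bound the same expectation by $12\cdot\epsilon/3$. Thus Corollary 1 also gives the cost of the multicalibration assumption itself.

**Proof of Lemma 2.** If $A$ misses the cube, all three quantities are zero, so assume that it does not.

*Upper bound.* We may assume $P_a(A)>0$. Let $z\sim P_a$ and $v=\mathbb E[z\mid z\in A]$, which lies in $A\cap[-1,1]^N$. Jensen's inequality and Hoeffding's lemma give
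$$P_a(A)\,e^{\|v-a\|_2^2}\le\mathbb E\,e^{(v-a)\cdot(z-a)}\le e^{\|v-a\|_2^2/2},$$
and $\|v-a\|_2\ge D_A(a)$.

*Lower bound.* Take any $v\in A\cap[-1,1]^N$. After flipping and permuting coordinates, assume $q_1\ge\dots\ge q_N\ge0$. Replacing each $v_j$ by $\max\{v_j,a_j\}$ keeps $v$ in this set and does not increase its distance from $a$. So assume $v_j\ge-1/2$.

We first show that $P_v(A)\ge e^{-4}/16$. For $z\sim P_v$, the variables $Y_j=(1-z_j)/2$ are Bernoulli with means $\pi_j\le3/4$. Moreover, $z\in A$ whenever $\sum_jq_j(Y_j-\pi_j)\le0$.

Let $l$ be the first index with $\pi_1+\dots+\pi_l\ge1$, or $l=N$ if there is none. This sum is at most 2, and $1-\pi\ge e^{-2\pi}$ on $[0,3/4]$. Hence $Y_1=\dots=Y_l=0$ with probability at least $e^{-4}$, which settles the case $l=N$.

If $l<N$, then on that event the first $l$ terms sum to at most $-q_l$. The remaining sum $X=\sum_{j>l}q_j(Y_j-\pi_j)$ is independent of the event, so it suffices to show $\Pr[X\le q_l]\ge1/16$. Let $\sigma^2=\mathbb EX^2$.

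- If $\sigma\le q_l$, Cantelli's inequality gives $\Pr[X\le q_l]\ge1/2$.
- If $\sigma>q_l$, then $\mathbb EX^4\le3\sigma^4+q_l^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma^3/\sqrt{\mathbb EX^4}\ge\sigma/2$. Since $X$ is centered, $\sigma/4\le\mathbb E\max\{-X,0\}\le\sigma\sqrt{\Pr[X<0]}$, so $\Pr[X<0]\ge1/16$.

Finally, Cauchy–Schwarz applied to the likelihood ratio gives
$$P_v(A)^2\le P_a(A)\prod_j\Big(1+\frac{(v_j-a_j)^2}{1-a_j^2}\Big)\le P_a(A)\,e^{\frac43\|v-a\|_2^2}.$$
Since $(e^{-4}/16)^2\ge e^{-14}$, optimizing over $v$ proves the bound. ∎

**Proof of Lemma 3.** We may assume that $T\le k$ and that the learner makes exactly $T$ calls whatever answers it receives. All models agree on easy points, so those points do not affect the oracle. Identify each model with its vector of outputs on the $N$ hard points held by the learner.

Let $W$ record the learner's coins, which points are easy, the vectors $\xi$, and the labels of all easy or labeled points. In the blended case, let $W$ also record all remaining labels. Define $a_i\in\mathbb R^N$ to equal $py\xi_i$ at the hard points whose labels are in $W$, and $0$ at the others. Let $a_S$ be the average of $a_i$ over $i\in S$, with $a_\emptyset=0$.

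Given $W$ and $i^*$, the models are independent. The model $h^*$ has law $P_{a_{i^*}}$, and each decoy of type $S$ has law $P_{a_S}$. In the noise case this uses the fact that the decoys are independent of the unrecorded labels. The joint law of $W$ and the decoys does not depend on $i^*$.

Consider a *dry run* in which $h^*$ is removed from the class. Let $q^t$ be the weights on hard points in its $t$-th call, let $h_t$ be the answer, and set
$$A_t=\{z:q^t\cdot z>q^t\cdot h_t\}.$$
The real run agrees with the dry run until the first $t$ with $h^*\in A_t$. So $h^*$ is returned only if it lies in some $A_t$.

*Step 1: each $A_t$ is far from the means of the decoys.* No decoy lies in $A_t$. Fix $W$ and a sequence of $t\le T$ decoy indices. Feeding those decoys to the learner as answers defines a halfspace $A$ in the same way, and $A$ is independent of all other decoys. If $P_{a_S}(A)>2^{-d/4}$, then the other decoys of type $S$ all miss $A$ with probability at most $\exp(-(J-T)2^{-d/4})$.

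There are at most $T2^{dT}$ sequences and $2^d$ types, and $T\le k\le2^{d/C_0}$. For large $C_0$, a union bound shows that with probability at least $0.99$,
$$P_{a_S}(A_t)\le2^{-d/4}\quad\text{for all }t\le T,\ S\in\mathcal S.$$
Since $\frac3{16}\ln2>\frac19$ and $d$ is large, the lower bound in Lemma 2 then gives
$$D_{A_t}(a_S)\ge\sqrt d/3\quad\text{for all }t\le T,\ S\in\mathcal S. \tag{4}$$

*Step 2: in the noise case, averages of $m$ means are short.* For $|S|=m$, the even moments of $\sqrt m\,\bar\xi_S$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(m\bar\xi_S^2/4)\le\sqrt2$. Summing over the at most $n$ labeled hard points, Markov's inequality gives
$$\Pr\Big[\frac m4\sum\bar\xi_S^2\ge\frac n2+m\ln k+5\Big]\le k^{-m}e^{-5}.$$
So with probability at least $0.99$, every $m$-set $S$ satisfies
$$\|a_S\|_2^2\le p^2\Big(\frac{2n}m+4\ln k+20\Big)\le\frac d{72}+\ln k+5<\frac d{36}. \tag{5}$$

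*Step 3: each call tests fewer than $m$ indices.* Assume (4), and in the noise case also (5). Call $i$ *exposed* at time $t$ if $P_{a_i}(A_t)>1/k$. By the upper bound in Lemma 2, an exposed index has $D_{A_t}(a_i)\le\sqrt{2\ln k}\le\sqrt d/6$.

Suppose that $S$ is a set of $m$ indices exposed at time $t$. Distance to a convex set is a convex function, so $D_{A_t}(a_S)\le\sqrt d/6$. In the blended case this contradicts (4). In the noise case, (5) gives $D_{A_t}(0)\le\|a_S\|_2+\sqrt d/6<\sqrt d/3$, which also contradicts (4).

Events (4) and (5) depend only on $W$ and the decoys. Whenever they hold, the conditional probability that $h^*\in A_t$ is
$$\frac1K\sum_iP_{a_i}(A_t)\le\frac{m-1}K+\frac1k\le\frac mK.$$
Sum over $t$ and add the two failure probabilities. ∎

### B.2 Proofs from Sections 3.2 and 3.3

**Proof of Lemma 4.** For the current block $G$ and fit $F$, write $c_h=\Pi_G((r-F)h)$.

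*Number of calls.* After a hit on $h$, the enlarged space contains a function equal to $F+c_hh$ on the sample. Moreover,
$$\|r-F-c_hh\|^2=\|r-F\|^2-2\|c_h\|^2+\|c_hh\|^2\le\|r-F\|^2-\theta.$$
Since $\|r\|\le1$, there are at most $1/\theta$ hits in total. A block with $j$ hits uses exactly $L+4j$ calls, which gives the stated bound.

*The fit becomes large.* Fix $g^\circ\in\mathcal G_0$ and $h^\circ\in\mathcal H$ with $|\mathbb E[rg^\circ h^\circ]|>\alpha$. By Hoeffding's inequality, $|\langle r,g^\circ h^\circ\rangle|\ge\alpha/2$ with probability $1-\delta/3$. Condition on such a sample.

Consider a call in the block of $g^\circ$ that is made while $\|F\|<\alpha/4$. Then
$$\|c_{h^\circ}\|\ge|\langle c_{h^\circ},g^\circ\rangle|=|\langle r-F,g^\circ h^\circ\rangle|\ge\alpha/4.$$
The oracle maximizes the score $\langle Z,c_h\rangle$, which is a centered Gaussian with variance $\|c_h\|^2$. So $h^\circ$ scores at least $\alpha/40$ with probability at least $\Pr[N(0,1)\ge0.1]>0.46$.

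Note that $\alpha/40=5\sqrt{\theta\min\{m,d\}}$. The probability that some $h$ with $\|c_h\|^2<\theta$ scores this much is at most $0.04$:

- If $m\le d$, such a score requires $\|Z\|^2\ge25m$, while $\mathbb E\|Z\|^2\le m$.
- If $m>d$, a union bound over $\mathcal H$ gives probability at most $2^de^{-25d/2}$.

The call is therefore a hit with conditional probability at least $2/5$. Since $\frac25(\frac34)^3+\frac35\cdot\frac43<1$, the process $(3/4)^{\text{credit}}$ is a supermartingale until $\|F\|\ge\alpha/4$. By optional stopping, the credit runs out first with probability at most $(3/4)^L\le\delta/3$. The fits are projections onto growing spaces, so $\|F\|$ never decreases. Outside these failure events, the final fit has $\|F\|\ge\alpha/4$.

*The output correlates with $r$.* Let $\bar F$ be $F$ clipped to $[-1,1]$. Then
$$\|r-\bar F\|^2\le\|r-F\|^2=\|r\|^2-\|F\|^2,$$
so $\langle r,\bar F\rangle\ge\alpha^2/32$. The function $\bar F$ is the mean of $\mathrm{sign}(F-t)$ over uniform $t\in[-1,1]$. Hence $\langle r,\psi\rangle\ge\alpha^2/32$.

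*Out of sample.* We use the standard VC bound, which follows from symmetrization, contraction and chaining (Vershynin, 2018). For a class of $\pm1$-valued functions of VC dimension $D$ and a sample of size $n$, with probability $1-\delta'$ every $\psi$ in the class satisfies
$$|\langle r,\psi\rangle-\mathbb E[r\psi]|=O\Big(\sqrt{(D+\log(1/\delta'))/n}\Big).$$
The space $V$ is specified by a list of at most $1/\theta$ pairs of a block and a model. There are $2^{O(d/\theta)}$ such lists. For each list, $\psi$ is an affine threshold of at most $m/\theta$ fixed functions, so $D\le m/\theta+1$.

Take a union bound over the lists. Since $(m+d)/\theta=O(md/\alpha^2)$, the stated sample size makes every deviation at most $\alpha^2/64$ with probability $1-\delta/3$. ∎

**Proof of Lemma 5.** Let $R$ be the grid on $[0,1]$ with spacing $1/\lceil1/\alpha\rceil$. Set $\alpha'=\alpha/(2|R|)$ and $\eta=\alpha'^2/256$. Maintain $f:\mathcal X\to[0,1]$, initially $1/2$. Let $\hat f$ be its rounding to $R$, and write $\mathbf 1_v=\mathbf 1[\hat f=v]$. Each round has three steps.

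1. For each $v\in R$, run Algorithm 1 on fresh data with residual $(y-f)\mathbf 1_v$ and accuracy $\alpha'$. Call its output $\psi_v$.
2. Form the candidates $\psi_v\mathbf 1_v$ and $\pm g\,b(\cdot,v)\mathbf 1_v$, for $v\in R$, $g\in\mathcal G$ and $b\in\mathcal B$. On fresh data, estimate $\mathbb E[(y-f)\phi]$ to within $\eta$ for every candidate $\phi$.
3. If some $\phi$ has estimate at least $2\eta$, replace $f$ by $f+\eta\phi$, clipped to $[0,1]$. Otherwise output $\hat f$.

Cap the number of rounds at $\lceil\eta^{-2}\rceil$, and divide the failure probability $\delta$ equally among all audits and estimation steps. Lemma 4 and Hoeffding's inequality give the claimed numbers of labels and calls.

Suppose nothing fails. Each update has $\mathbb E[(y-f)\phi]\ge\eta$, so it reduces $\mathbb E(y-f)^2$ by at least $\eta^2$. This quantity starts at $1/4$, so the loop stops before the cap.

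When it stops, every candidate has correlation below $3\eta<\alpha'^2/64\le\alpha'$. It follows that $|\mathbb E[(y-f)\,c\,\mathbf 1_v]|\le\alpha'$ for every $v$ and every $c$ in either class. For $c\in\mathcal G\times\mathcal B$ this is immediate, and for $c\in\mathcal G_0\times\mathcal H$ it follows from Lemma 4. Summing over $v$ gives at most $\alpha/2$. Replacing $f$ by $\hat f$ adds at most $\mathbb E|f-\hat f|\le\alpha/2$. ∎

**Proof of Lemma 6.** Fix a distribution $\lambda$ on $\Psi$ with mean $\phi_\lambda$. Let $\bar\phi$ be the average of $s$ independent draws from $\lambda$, and let $b=\mathbf 1[\bar\phi\ge0]$. Pointwise, $(b-h)\bar\phi\ge0$, and therefore $(b-h)\phi_\lambda\ge-|\bar\phi-\phi_\lambda|$. At every $x$, the expectation of $|\bar\phi-\phi_\lambda|$ over the draws is at most $s^{-1/2}$. So some choice of $b$ has $\int(b-h)\phi_\lambda\,d\mu\ge-s^{-1/2}$.

By the minimax theorem, a single mixture $u$ satisfies this inequality for every $\phi\in\Psi$. Closure under negation gives the two-sided bound. ∎

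**Proof of Lemma 7.** (a) The error is a sum of two table entries. Each disparity has the form $L_g-\beta L_I$ with $\beta=w_g/w_I$, where we take $0/0=0$. Here $L_g$ is a sum of at most two entries, $w_g$ is a sum of at most four, and $L_I,w_g\le w_I$. Marking the second table with primes,
$$|\beta-\beta'|L_I\le|w_g-\beta'w_I|\le|w_g-w_g'|+\beta'|w_I'-w_I|\le8\eta.$$
The disparities thus differ by at most $2\eta+2\eta+8\eta$.

(b) Let $\hat{\mathcal D}$ draw $x$ from the unlabeled sample and $y$ from $\mathrm{Bernoulli}(\hat f(x))$. Take any $u\in\Delta\mathcal B$. By (1), replacing the true labels with these simulated labels moves each table entry by at most $2\epsilon/108$. By Hoeffding's inequality and a union bound over $\mathcal G\times\mathcal B$, with probability $1-\delta$ sampling moves each entry by at most a further $\epsilon/108$, simultaneously for all $u$. By part (a), errors and disparities under $\hat{\mathcal D}$ are within $\epsilon/3$ of the true ones.

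Given a task, minimize the $\hat{\mathcal D}$-error over $\Delta\mathcal B$, subject to the constraints under $\hat{\mathcal D}$ relaxed by $2\epsilon/3$. This is a linear program in the mixture weights. Any member of $\Delta\mathcal B$ that $(\epsilon/3)$-solves the task is feasible for it. Its optimum therefore has true error at most $\mathrm{OPT}+\epsilon$ and violates each true constraint by at most $\epsilon$. ∎
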